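# On the Best Prior for On-Line Boolean Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conservative Bayesian algorithm of Cesa-Bianchi, Helmbold, and Panizza predicts a Boolean sequence from the advice of $N$ experts. It uses a prior on the noise rate instead of knowing the number $k$ of mistakes made by the best expert. Its mistake bound contains a term of order $k^{2/3}$, and its authors left open whether some prior lowers the exponent to $\frac12$. We show that a prior independent of $N$ and $k$ can guarantee at most $2k+c\sqrt{k\ln N}+O(\sqrt k)+\log_2N$ mistakes, for all $N\ge2$ and $k\ge1$, if and only if $c\ge2\sqrt2$. No fixed beta prior gives such a guarantee for any $c$. A prior depending on $N$ attains $c=2$, with $O(\ln N)$ as the last term. The lower bounds come from an explicit adversary, and the upper bounds rest on a version of the perceptron cycling theorem.

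**Key Words.** Expert advice, Mistake bounds, Bayesian mixtures, Lower bounds.

## 1. Introduction

A deterministic master algorithm that combines the Boolean advice of $N\ge2$ experts can be forced to make $2k$ mistakes when the best expert makes $k$. For large $k$, good algorithms therefore differ in their excess over $2k$. If $k$ is known, Weighted Majority [12] can be tuned to have excess at most $2\sqrt{k\ln N}+\log N$ [3].

Cesa-Bianchi, Helmbold, and Panizza [4] replace the tuning by a prior. They view the sequence as a noisy copy of one expert's advice, put a prior on the noise rate, and perform the Bayes update only after mistakes. For the uniform prior and $k\ge1$, they bound the mistakes of this algorithm, called CBAY, by

$$2k+3\sqrt{k\ln N}+3k^{2/3}+\log N+3. \tag{1}$$

After their Theorem 4.4 they report finding no prior that brings the exponent $\frac23$ down to $\frac12$, and they leave open whether the obstacle lies in the algorithm or in the analysis. The question is thus which priors, if any, admit a mistake bound

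$$2k+c\sqrt{k\ln N}+C\sqrt k+\log N\qquad\text{for all }N\ge2,\ k\ge1. \tag{2}$$

For the beta priors used in [4], the obstacle lies in the algorithm. We show that $O(\ln k)$ experts suffice to force an excess of $(1+o(1))\sqrt{2k\ln k}$, so (2) fails for all $c$ and $C$. On the other hand, a prior of the type introduced by Robbins [15] satisfies (2) with $c=2\sqrt2<3$. This cannot be improved: no prior independent of $N$ and $k$ satisfies (2) with a smaller $c$. The factor $\sqrt2$ lost against tuned Weighted Majority disappears if the prior may depend on $N$.

The constant has a simple explanation. A prior must divide its mass among the $\ln k$ possible scales of the learning rate, and on some scale this has the effect of replacing $N$ by $N\ln k$. Our adversary makes the algorithm pay this price for $\ln k$ up to order $N$, where $N\ln k$ is of order $N^2$. Soon afterwards, Boolean advice becomes too coarse to keep the vote balanced, and the price stops growing.

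The optimality result of [4, Theorem 4.3] concerns the leading term only, and says nothing about these constants when $k$ is much larger than $\ln N$. Filmus et al. [7] give a recent account of the minimax problem. Priors on the learning rate have also been studied for real-valued predictions by Chernov and Vovk [5] and by Koolen and van Erven [11], where a fixed prior leads to an iterated logarithm of time in the bound. The ways of removing that term that we know of let the prior depend on the horizon [13], [14], or use potentials other than fixed proper mixtures [5], [10]. Here the term is removed for a fixed prior, with no change to the algorithm.

The closest algorithm-specific lower bounds are those of Gravin, Peres, and Sivan [8] for randomized multiplicative weights. Like theirs, our adversary first stalls and then lets one expert pull ahead. The new difficulty is that a deterministic master must be made to err on every trial while it loses almost no potential, whatever its prior.

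Section 2 describes the algorithm. Section 3 contains the lower bounds and Section 4 the upper bounds.

*Notation.* We write $\log$ for the logarithm to base 2. The letters $c$ and $C$ denote positive constants whose values may change from line to line. They may depend on the prior in Section 3, and are absolute in Section 4. Table 1 lists the main symbols.

**Table 1.** Main symbols.

| Symbol | Meaning |
|---|---|
| $t$ | Number of mistakes made so far by the master |
| $x_i$ | Lead of expert $i$ on those $t$ trials |
| $\Phi(t,x)$, $w(t,x)$ | Potential and vote of an expert with lead $x$ |
| $h(t,x)$ | Change of that vote in one step |
| $X_\mu(N,k)$ | Worst-case excess over $2k$ under the prior $\mu$ |

## 2. An Overview of the Conservative Bayesian Predictor

We describe a noise rate $\eta$ by its bias $\lambda=1-2\eta$. A *prior* is any Borel probability measure $\mu$ on $[-1,1]$. Time counts only the trials on which the master errs. The *lead* of an expert is the number of these trials on which it was right, minus the number on which it was wrong. For real $|x|\le t$ put

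$$e_\lambda(t,x)=(1+\lambda)^{(t+x)/2}(1-\lambda)^{(t-x)/2},$$

$$\Phi=\int e_\lambda\,d\mu,\qquad w=\int\lambda e_\lambda\,d\mu,\qquad h=\int\lambda^2e_\lambda\,d\mu.$$

An expert with lead $x$ has Bayesian weight $2^{-t}\Phi(t,x)$. The part of this weight given to its own advice exceeds the part given to the opposite bit by $2^{-t}w(t,x)$. We call $\Phi$ its *potential* and $w$ its *vote*. For i.i.d. noise with prior $\mu$, the algorithm of [4, Figure 3] then takes the form shown in Figure 1.

> **On-Line Predictor CBAY$_\mu$**
>
> Start with $t=0$ and $x_1=\dots=x_N=0$. On each trial:
>
> 1. Predict 1 if the votes $w(t,x_i)$ of the experts advising 1 add up to at least those of the experts advising 0. Otherwise predict 0.
> 2. After a mistake, increase $t$ by 1, add 1 to the lead of each correct expert, and subtract 1 from the other leads.

**Fig. 1.** The conservative predictor with prior $\mu$.

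Let $2k+X_\mu(N,k)$ be the supremum of the number of mistakes of CBAY$_\mu$, over all sets of $N$ experts and all sequences on which some expert errs at most $k$ times.

The definitions give

$$\Phi(t+1,x\pm1)=\Phi(t,x)\pm w(t,x),\qquad w(t+1,x\pm1)=w(t,x)\pm h(t,x). \tag{3}$$

For $|\lambda|<1$ we have $e_\lambda=\exp(\alpha x-\psi t)$, where $\alpha=\operatorname{artanh}\lambda$ and $\psi=-\frac12\ln(1-\lambda^2)$. The function $\Phi$ is convex in $x$, and $w$ is nondecreasing in $x$. Since $\ln(1+u)\le u-u^2/4$ for $|u|\le1$,

$$e_\lambda(t,x)\le\exp(\lambda x-t\lambda^2/4). \tag{4}$$

In one step, each expert moves *up* or *down*, by $v_i=\pm1$. The *balance* of the step is $B_t=\sum_iv_iw(t,x_i)$. A *run* is a sequence of steps that starts from zero leads and has all balances at most 0.

FACT 2.1. *The sequences of lead vectors that CBAY$_\mu$ can produce are exactly the runs. Every run is produced by a sequence on which the master errs at each trial.*

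PROOF. A mistake implies $B_t\le0$. Conversely, given a run, let every outcome be 0 and let the experts that are to move down advise 1. Since $B_t\le0$, the master predicts 1. □

We are thus dealing with a balancing game in the sense of Spencer [16]. To *retire* an expert means to move it from then on so that $v_iw(t,x_i)\le0$. Retired experts can be ignored when constructing a run. In particular, $X_\mu$ is nondecreasing in $N$.

The next fact is the mistake bound of [4, Fact 4.1] in our notation.

FACT 2.2. *If $x$ is an integer with $0\le x\le X_\mu(N,k)$, then*

$$\int_{\lambda>0}(1-\lambda^2)^k(1+\lambda)^x\,d\mu\le N.$$

PROOF. By (3), each step changes the total potential by its balance, so the total never exceeds $N$. In some run, an expert has lead at least $x$ at time $2k+x$. Its potential is at least the integral. □

## 3. Lower Bounds for Arbitrary Priors

Call $\mu$ *regular* if $\mu((0,\varepsilon))>0$ for every $\varepsilon>0$. All other priors have linear excess once $N$ is large enough, as Section 3.3 shows. For regular priors, Fact 2.2 has the following converse.

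THEOREM 3.1. *For every regular prior $\mu$ there are $c,C>0$ such that, whenever $k\ge C$ and $N\ge C\ln k$, the excess $X=X_\mu(N,k)$ is finite and nonnegative, and*

$$\int_{\lambda>0}(1+\lambda X)(1-\lambda^2)^k(1+\lambda)^X\,d\mu\ge cN. \tag{5}$$

The proof occupies Sections 3.1 and 3.2. An atom at $\lambda=0$ contributes nothing to the votes. After removing it and renormalizing, we may assume that there is none.

### 3.1. *The Potential at Large Times*

Fix $\delta=10^{-3}$.

LEMMA 3.1. *There are $\gamma\in(0,\delta)$ and an integer $t_0\ge3/\gamma$ such that the following hold for real $t\ge t_0$ and $|x|\le2\gamma t$.*

1. *Each of $|\partial_x\Phi-w|$, $|\partial_t\Phi+h/2|$, $|\partial_xw-h|$, $|\partial_tw|$, $|\partial_xh|$, $|\partial_th|$ is at most $\delta h$. Both $|\partial_x\Phi|$ and $|\partial_t\Phi|$ are at most $\delta\Phi$.*
2. *$\Phi(t,0)\le\frac1{12}$ and $\Phi(t,\gamma t)>4$.*
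3. *Call $(t,x)$ central if $0<x<\gamma t$ and $\frac14\le\Phi(t,x)\le4$. At a central point, $h\le3\delta w$ and $w\ge1/(12x)$.*

PROOF. Each quantity in part 1 has the form $|\int g(\lambda)e_\lambda\,d\mu|$ with $(1-\lambda^2)g$ bounded. Near 0, we have $g=O(|\lambda|^3)$ for the first six and $g=O(|\lambda|)$ for the last two. Choose $\varepsilon$ so that the range $|\lambda|\le\varepsilon$ contributes at most $\delta h/2$, respectively $\delta\Phi/2$. Take $\gamma\le\varepsilon/16$. Since $e_\lambda(t,x)=(1-\lambda^2)e_\lambda(t-2,x)$, inequality (4) bounds the remaining contribution by $Ce^{-\varepsilon^2t/8}$. On the other hand, $e_\lambda\ge(1-\lambda)^t$ for $\lambda>0$, so regularity gives $\Phi\ge h\ge ce^{-\varepsilon^2t/16}$. Part 1 follows for large $t_0$.

Dominated convergence gives $\Phi(t,0)\to0$. For all small $\lambda>0$ we have $\gamma\alpha>\psi$, so $\Phi(t,\gamma t)\to\infty$. This proves part 2.

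Let $(t,x)$ be central and put $x'=x-1/\delta$. Over a distance of $1/\delta$, both $\Phi$ and $h$ change by a factor of at most $e$. Since $1/(4e)>\frac1{12}$, we get $x'>0$ and $\Phi(t,x')>\Phi(t,0)$. Convexity gives $\partial_x\Phi(t,x')>0$, and hence $w(t,x')\ge-e\delta h(t,x)$. Integrating $\partial_xw$ from $x'$ to $x$,

$$w(t,x)\ge\Big(\frac{1-\delta}{e\delta}-e\delta\Big)h(t,x)\ge\frac{h(t,x)}{3\delta}.$$

Convexity also gives $1/(6x)\le\partial_x\Phi\le w+\delta h\le2w$ at $(t,x)$. □

Part 1 has two consequences for points of this region with the same $t$, which we suppress:

$$|h(x')-h(x)|\le2\delta|w(x')-w(x)|, \tag{6}$$

$$|w(x')-w(x)|\le4h(x)\qquad\text{if }|x'-x|\le3. \tag{7}$$

We also use the following observation.

($*$) If $(t,x)$ is central, $\frac13\le\Phi(t,x)\le3$, and $|x'-x|\le2$, then $(t,x')$ and $(t+1,x')$ are central.

Indeed, $\Phi$ stays in $[\frac14,4]$ along the connecting segment. By part 2, the segment meets neither of the lines $x=0$ and $x=\gamma t$.

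A group of experts is *tight* if its leads lie in a set $\{a,a+2\}$. It remains tight if any number of its lowest members move up and the others move down. Suppose its mean lead $r$ is central. Then by (7) each member has vote between $(1-12\delta)w(t,r)$ and $(1+12\delta)w(t,r)$. Each member's potential is within a factor $e^{2\delta}$ of $\Phi(t,r)$.

### 3.2. *The Adversary*

The main step is to preserve a constant fraction of the total potential for exponentially many steps.

LEMMA 3.2. *There is $C$ such that, if $T\ge t_0$ and $N\ge C\ln T$, some run of length $T$ has a group of $n=\lfloor2^{-t_0-1}N\rfloor$ experts with the following property. At each time $t_0\le t\le T$, the group is tight, its mean lead $r(t)$ is central, and $\frac12\le\Phi(t,r(t))\le2$.*

We call this group the *reservoir*. It balances the vote coarsely. The remainder is cancelled by $O(\ln T)$ *tuners*, whose votes are kept close to a geometric sequence.

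Let $J=\lceil\log T\rceil+1$ and $\omega_j=2^{1-j}$ for $0\le j\le J$. For real $t\in[t_0,T]$, let $z_j(t)$ be the point of $[-\gamma t,\gamma t]$ at which $w(t,\cdot)$ is closest to $\omega_j$. Level curves of $w$ have slope at most $\delta/(1-\delta)$ in absolute value, so $z_j$ is $2\delta$-Lipschitz.

Write $b=z_J$. Central points exist at every time, and they satisfy $w>1/T\ge\omega_J$. Hence $b(t)$ lies below all central points. Moreover, either $w(t,b)=\omega_J$, or $w(t,b)>\omega_J$ and $b=-\gamma t$. The precision of the tuners will be governed by

$$\varepsilon(t)=w(t,b(t))+h(t,b(t)).$$

CLAIM 3.1. *The sum $\sum_{t=t_0}^{T-1}\varepsilon(t)$ is bounded independently of $T$.*

PROOF. At almost every $t$ with $w(t,b)=\omega_J$,

$$\frac d{dt}\Phi(t,b)\le-(\tfrac12-\delta)h+2\delta(w+\delta h)\le-\gamma\varepsilon+\frac1T.$$

Where $w(t,b)>\omega_J$ we have $b'=-\gamma$, and the derivative is at most $-(\frac12-\delta)h-\gamma(w-\delta h)\le-\gamma\varepsilon$. Since $\Phi\ge0$ and $\Phi(t_0,\cdot)\le2^{t_0}$, it follows that $\int_{t_0}^T\varepsilon\le(2^{t_0}+1)/\gamma$. Lemma 3.1 also gives $|\varepsilon'|\le h\le\varepsilon$, so the sum is at most $e$ times the integral. □

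PROOF OF LEMMA 3.2. We use nine tuners for each level $j$, hence $m=9(J+1)$ in all. For large $C$ we have $m\le n/100$, and $n$ exceeds any given constant. The *target* of level $j$ is $\zeta_j(t)=\min\{z_j(t),r(t)\}$.

*The opening.* Assign $\lfloor2^{-t_0}N\rfloor$ experts to each sequence of $t_0$ moves and retire the rest. In each of the first $t_0$ steps, the assigned experts have balance exactly 0. At time $t_0$, every possible lead is held by at least $n+m$ experts. We may therefore choose the reservoir at one central lead with $1\le\Phi\le1.01$, and each tuner within distance 1 of its target. All other experts are retired, and balances below refer only to the reservoir and the tuners.

*The schedule.* Divide the tuners of each level into three triples, one for each residue modulo 3. When $t$ has its residue, a tuner is *free*, and its move is chosen as described below. In the next step it reverses that move. In the third step it moves toward its current target, in either direction if it is on the target. A tuner with no move to reverse at time $t_0$ also moves toward its target.

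Suppose that $r$, and hence each target, moves by at most $0.1$ per step. If a tuner is at distance $d\le2$ before moving toward its target, then three steps later it is at distance at most $|d-1|+0.3\le2$. In between it is at distance at most 3. Thus all tuners stay within distance 3 of their targets.

We now argue by induction. Assume that the conclusion holds up to time $t<T$, and that $r$ has so far moved by at most $0.1$ per step.

*Balancing one step.* Suppress $t$ and put

$$u_j=w(\zeta_j)=\min\{w(r),\max\{\omega_j,w(-\gamma t)\}\}.$$

Since $w(r)\le\Phi(r)\le2$, we have $u_0=w(r)$. Also $0<u_{j+1}\le u_j\le2u_{j+1}$ and $u_J\le\varepsilon$. Comparing $\zeta_j$ with $r$ and with $b$ in (6) gives

$$h(\zeta_j)\le5\delta u_0,\qquad h(\zeta_j)\le\varepsilon+2\delta u_j.$$

By (7), every tuner has a vote of absolute value at most $2u_0$. If $u_j\ge16\varepsilon$, the tuners of level $j$ have votes in $[u_j/2,\,3u_j/2]$.

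Tentatively let the reservoir and all free tuners move down. The balance is then negative, and it would be positive if the whole reservoir moved up. Switch reservoir experts to up, lowest first, for as long as the balance stays at most 0. The *deficit*, meaning the negative of the balance, is now at most $3u_0$.

Next treat the levels $j=0,1,\dots$ in order, stopping at the first with $u_j<16\varepsilon$. Such a level exists because $u_J\le\varepsilon$. We maintain that the deficit on reaching level $j$ is in $[0,6u_j]$. Switching a free tuner of that level to up lowers the deficit by an amount between $u_j$ and $3u_j$. We do so while the deficit exceeds $3u_j$. Three tuners suffice, and the deficit left is in $[0,3u_j]\subseteq[0,6u_{j+1}]$. When we stop, the balance lies in $[-96\varepsilon(t),0]$. We play this step.

*Closing the induction.* The reservoir's contribution to the balance has absolute value at most $(2m+3)u_0$. It differs from $n(r(t+1)-r(t))u_0$ by at most $12\delta nu_0$. Hence $|r(t+1)-r(t)|\le0.1$. The new mean is central by ($*$), and the tuners remain within distance 3 of their targets.

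At time $t+1$, every tuner therefore lies in $[b-3,r+3]$. For $x\ge b+1$ we have $w(x)\ge w(x)-w(x-1)>\delta h(x)$, so $\Phi$ is increasing there. It follows that each tuner has potential at most $e^{7\delta}\Phi(r)$. The total potential $U$ of the reservoir and the tuners thus satisfies

$$0.9\,n\Phi(r)\le U\le1.1\,n\Phi(r).$$

The same estimate holds at time $t_0$, where $n\le U\le1.12n$. Since then $U$ has not increased, and by Claim 3.1 it has decreased by at most a constant. For large $n$ this gives $\frac12\le\Phi(t+1,r(t+1))\le2$. □

It remains to transfer the preserved potential to a single expert.

PROOF OF THEOREM 3.1. Fact 2.2 shows that $X$ is finite. Apply Lemma 3.2 with $T=3k$. The least number of down moves among the reservoir experts is at most $k$ at time $t_0$ and exceeds $k$ at time $T$. Interrupt the run at a time when it equals $k$. Remove a highest expert from the reservoir, call it the *champion*, and retire the tuners. Let $x$ denote the champion's lead and $r\le x$ the mean lead of the remaining $n-1$ experts.

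Continue the run for as long as

$$\Phi(t,x)\le n/100\qquad\text{and}\qquad w(t,x)\le n\,w(t,r)/2. \tag{8}$$

In each step the champion moves up. So do as many reservoir experts as a nonpositive balance allows, lowest first.

While $r$ is central, (8) makes such a step possible. Its balance lies in $(-2w(t,x),0]$, because no reservoir vote exceeds the champion's. The reservoir therefore loses potential, but at most three times as much as the champion gains. The champion's potential at most doubles in a step, so it never exceeds $n/50$. The average potential in the reservoir starts in $[0.49,2.01]$, and hence stays in $[0.42,2.01]$. By induction and ($*$), the mean $r$ stays central, with $\frac13\le\Phi(t,r)\le3$.

The champion's potential would tend to infinity if this went on forever, so (8) eventually fails. At that time $t=2k+x$, and hence $X\ge x>0$. Since $w(t,r)\ge1/(12x)$, either $\Phi(t,x)>n/100$ or $x\,w(t,x)>n/24$. The range $\lambda\le0$ contributes at most 1 to $\Phi(t,x)$ and at most 0 to $w(t,x)$. In both cases the integral in (5) is at least $n/100-1$. □

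### 3.3. *Consequences*

We first determine the excess of the Bayesian Binomial Weighting algorithms of [4].

COROLLARY 3.1. *Let the noise rate have a fixed beta prior. There is $C$ such that, as $k\to\infty$ with $N\ge C\ln k$ and $\ln N=o(k)$,*

$$X_\mu(N,k)=(2+o(1))\sqrt{k\ln(N\sqrt k)}.$$

*In particular, no beta prior satisfies a bound of the form (2).*

PROOF. Put $\Lambda=\ln(N\sqrt k)$ and $q=X^2/(4(k-1))$. The density of $\mu$, multiplied by $1-\lambda^2$, is bounded. Hence (5) gives

$$cN\le\int_0^\infty(1+\lambda X)e^{\lambda X-(k-1)\lambda^2}\,d\lambda\le\frac{C(1+q)e^q}{\sqrt k},$$

so $q\ge(1-o(1))\Lambda$.

Conversely, fix $\varepsilon>0$ and let $x=\lceil(2+\varepsilon)\sqrt{k\Lambda}\,\rceil=o(k)$. On the interval $[x/(2k),\,x/(2k)+k^{-1/2}]$ the density is bounded below, and the integrand of Fact 2.2 is $\exp((1+o(1))x^2/(4k))$. The integral exceeds $N$ for large $k$, so $X<x$.

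Finally, for $N=\lceil C\ln k\rceil$ the excess is $(1+o(1))\sqrt{2k\ln k}$, whereas (2) allows only $O(\sqrt{k\ln\ln k})$. □

Priors that are not regular do much worse.

LEMMA 3.3. *If $\mu((0,\varepsilon))=0$ for some $\varepsilon\in(0,1]$, and $n\ge8/\varepsilon$ is even, then $X_\mu(n,k)\ge\lfloor2k/n\rfloor$ for all $k$.*

PROOF. We keep all $n$ experts tight, with $p<n$ of them at $a+2$ and the others at $a$. If $p>0$, let $\Delta=w(t,a+2)-w(t,a)\ge0$. The hypothesis gives $h\ge\varepsilon w$. Applying this at $(t-1,a+1)$ and using (3), we get $\Delta\ge\varepsilon(2w(t,a+2)-\Delta)$. Hence $w(t,a+2)\le\Delta/\varepsilon$.

Moving up exactly the lowest $n/2$ experts has balance $-\min\{p,n-p\}\Delta$, or 0 if $p=0$. It changes $p$ by $n/2$ modulo $n$. We play this step unless $n/4\le p\le3n/4$. In that case we move one more expert up, which adds at most $2\Delta/\varepsilon\le n\Delta/4$ to the balance and keeps it nonpositive.

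The second case occurs at least once in any two consecutive steps. So at time $t$ the leads add up to at least $2\lfloor t/2\rfloor$. At time $2k+\lfloor2k/n\rfloor$ some lead is therefore at least $2k/n$, and that expert has at most $k$ down moves. □

THEOREM 3.2. *For every prior $\mu$ there is $C$ such that, for every sufficiently large $N$, some $k\ge e^{N/C}$ satisfies*

$$X_\mu(N,k)\ge2\sqrt{k\,(2\ln N-\ln\ln N-C)}.$$

*In particular, no prior independent of $N$ and $k$ satisfies (2) with $c<2\sqrt2$.*

PROOF. By Lemma 3.3 we may assume that $\mu$ is regular. Theorem 3.1 then applies to $k=4^j$ for all $J/2\le j\le J$, where $J=\lfloor cN\rfloor$. Let $\Lambda$ be the largest of 1 and the corresponding values of $X_\mu(N,k)^2/(4k)$. With $u=2^j\lambda$, the integrand in (5) is at most

$$g(u)=(1+2u\sqrt\Lambda)\exp\big(\Lambda-(u-\sqrt\Lambda)^2\big).$$

We have

$$g(u)\le\begin{cases}3e^2&\text{if }u\le\Lambda^{-1/2},\\ 3u\sqrt\Lambda\,e^\Lambda&\text{if }\Lambda^{-1/2}<u\le2\sqrt\Lambda,\\ 3u\sqrt\Lambda\,e^{\Lambda-u^2/4}&\text{if }u>2\sqrt\Lambda.\end{cases}$$

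For fixed $\lambda$ the values of $u$ form a geometric sequence, so $\sum_jg(2^j\lambda)\le C(J+\Lambda e^\Lambda)$. Summing (5) over $j$ gives $cNJ\le J+\Lambda e^\Lambda$. Thus $\Lambda e^\Lambda\ge cN^2$ for large $N$, which is the stated bound. For these values of $k$, the terms $C\sqrt k+\log N$ in (2) are $o(\sqrt{k\ln N})$. □

## 4. An Optimal Prior

For $s\ge1$ let $p(s)=1/(L\ln^2L)$, where $L=e+\ln s$. For $0<\theta\le1$, let $\nu_\theta$ be the measure on $[-1,1]$ with density

$$\frac{p(1/|\lambda|)}{2|\lambda|}\,\min\Big\{1,\frac\theta{|\lambda|}\Big\}.$$

The measure $\nu_1$ has mass 1 and is a prior of Robbins's type [15]. Scaling a prior does not affect the predictions, so we leave the other $\nu_\theta$ unnormalized.

THEOREM 4.1. *There is an absolute constant $A$ such that, for all $N\ge3$ and $k\ge0$,*

$$X_{\nu_\theta}(N,k)\le2\sqrt{k\Lambda}+2\Lambda$$

*in each of the following cases, with absolute implied constants:*

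*(a) $\theta=1$ and $\Lambda=2\ln N+O(\ln\ln N)$;*

*(b) $\theta=N^{-AN/2}$ and $\Lambda=\ln N+O(\ln\ln N)$.*

Fact 2.2 alone would leave a term $\ln\ln k$ in $\Lambda$. To remove it, we show that after time $N^{AN}$ the total potential must decrease at a definite rate.

### 4.1. *A Cycling Lemma*

Over a short period the votes are nearly linear in the leads, and a run resembles a sequence of perceptron updates. Block and Levin [2] proved that such sequences stay bounded. Quantitative versions are due to Amaldi and Hauser [1] and Czerwiński et al. [6]; see also Harks [9]. The bound of [6] for Boolean vectors in dimension $N$ is $N^{O(N^2)}$, while the constant $2\sqrt2$ requires an exponent that is nearly linear in $N$. The proof below uses intersections of cylinders, as in [1], with radii chosen from lattice covolumes.

LEMMA 4.1. *Give $\mathbb R^N$ an inner product whose norm dominates the Euclidean norm, and let $\rho\ge1$. Suppose that $\xi_0\in\mathbb R^N$ and $\xi_{s+1}=\xi_s+v_s$, where $v_s\in\mathbb Z^N$, $\|v_s\|\le\rho$, and $\langle\xi_s,v_s\rangle\le\rho^2$. Then for all $s$,*

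$$\|\xi_s\|^2\le\|\xi_0\|^2+\rho^2(4\rho)^{2N}.$$

PROOF. Let $V$ range over the finitely many subspaces spanned by integer vectors of norm at most $\rho$. Let $\operatorname{vol}V$ be the covolume of $V\cap\mathbb Z^N$ in the given inner product, with $\operatorname{vol}\{0\}=1$. It is at least the Euclidean covolume, and hence at least 1. Put $R_V=\rho(4\rho)^{\dim V}/\operatorname{vol}V$.

Suppose that $v\notin V$ is an integer vector of norm at most $\rho$. Let $V'=V+\mathbb Rv$ and $d=\operatorname{dist}(v,V)\le\rho$. Then $\operatorname{vol}V'\le d\operatorname{vol}V$, so

$$dR_{V'}\ge4\rho R_V. \tag{9}$$

In particular, $\rho\le R_V\le\rho(4\rho)^N$ for every $V$. It therefore suffices to show that

$$F(\xi)=\max_V\big(\operatorname{dist}(\xi,V)^2+R_V^2\big)$$

does not increase in a step $\xi'=\xi+v$.

Let $V$ attain the maximum at $\xi'$. Write $\xi'=\chi+\zeta$ with $\chi\in V$ and $\zeta\perp V$. Comparison with the zero subspace gives $\|\chi\|\le R_V$. Suppose that $\langle\zeta,v\rangle>0$. Then $v\notin V$, and comparison with $V'$, together with (9), gives

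$$\langle\zeta,v\rangle^2\ge d^2(R_{V'}^2-R_V^2)\ge15\rho^2R_V^2.$$

Hence $\langle\xi,v\rangle\ge(\sqrt{15}-1)\rho R_V-\rho^2>\rho^2$, contrary to the hypothesis. So $\langle\zeta,v\rangle\le0$. This implies $\operatorname{dist}(\xi,V)\ge\|\zeta\|$, and therefore $F(\xi)\ge F(\xi')$. □

### 4.2. *The Mistake Bound*

From now on $\Phi$, $w$ and $h$ are computed from $\nu_\theta$. Put

$$\Psi(t,x)=\Phi(t,x)-\Phi(t,0),\qquad y=|x|/\sqrt t,\qquad a(t)=\min\{1,\theta\sqrt t\}.$$

LEMMA 4.2. *For integers $t\ge1$ and $|x|\le t$, the following hold.*

1. *$0\le\Psi(t,x)\le4x^2h(t,x)$ and $h(t,0)\le h(t,x)\le4e^{2y^2}/t$.*
2. *If $y\ge2$, then $\Psi(t,x)\ge c\,a(t)p(t)\,y^{-3}e^{y^2/2}$.*
3. *$\Phi(t,0)-\Phi(t+1,0)\le h(t,0)\le Cp(t)/t$. If $t\ge\max\{4,\theta^{-2}\}$, then also $h(t,0)\ge cp(t)/t$.*
4. *$\Phi(0,0)-\Phi(t,0)\le C\theta\sqrt t\,p(t)$.*

PROOF. By symmetry,

$$\Psi=\int(\cosh\alpha x-1)(1-\lambda^2)^{t/2}\,d\nu_\theta,\qquad h=\int\lambda^2\cosh(\alpha x)(1-\lambda^2)^{t/2}\,d\nu_\theta.$$

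We have $\cosh u-1\le\min\{1,u^2/2\}\cosh u$, and $\alpha^2\le2\lambda^2$ for $|\lambda|\le\frac12$. This gives the first three inequalities of part 1. For the last, (4) implies

$$e_\lambda(t,x)\le\exp(2y^2-t\lambda^2/8), \tag{10}$$

and the density is at most $1/(2|\lambda|)$.

For part 2, assume $x>0$ and put $\hat\lambda=x/t$. The function $\ln e_\lambda$ is concave in $\lambda$ and vanishes at 0. By Pinsker's inequality it is at least $y^2/2$ at $\hat\lambda$. It is therefore at least $y^2/2-1$ on $[(1-2/y^2)\hat\lambda,\hat\lambda]$. This interval has measure at least $a(t)p(t)/y^3$. On it $\alpha x\ge2$, so $\cosh\alpha x-1\ge e^{\alpha x}/4$.

The first inequality of part 3 follows from $1-\sqrt{1-\lambda^2}\le\lambda^2$. Splitting the integrals at $\lambda=t^{-1/4}$ gives

$$h(t,0)\le\int_0^1\lambda e^{-t\lambda^2/2}p(1/\lambda)\,d\lambda\le\frac{p(t^{1/4})+e^{-\sqrt t/2}}t,$$

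$$\Phi(0,0)-\Phi(t,0)\le\theta\int_0^1\min\{t,\lambda^{-2}\}\,p(1/\lambda)\,d\lambda\le\theta\big(2\sqrt t\,p(t^{1/4})+t^{1/4}\big).$$

Since $p(t^{1/4})\le Cp(t)$, the upper bounds in parts 3 and 4 follow. For the lower bound in part 3, integrate over $[1/(2\sqrt t),\,1/\sqrt t]$. □

PROOF OF THEOREM 4.1. Let $T_0=N^{AN}$ and $\ell=\ln\ln T_0$, where $A$ is a sufficiently large integer. No constant below depends on $A$ until $A$ is fixed at the end. Put $K=N/p(T_0)$ in case (a) and $K=N\ell^2$ in case (b). In both cases

$$N\ell^2\le K\le e^{3\ell},$$

and $a(t)=1$ for $t\ge T_0$.

Fix a run, and extend it forever by retiring all experts. Let $S(t)=\sum_i\Psi(t,x_i(t))$. We will prove that

$$S(t)\le3K\,a(t)p(t)\qquad\text{for all }t\ge1. \tag{11}$$

*Early times.* The total potential does not increase, so $S(t)\le N(\Phi(0,0)-\Phi(t,0))$. For $t\le T_0$ this is at most $Ka(t)p(t)$. In case (a) the reason is that $N\le Kp(t)$. In case (b) it is part 4 of Lemma 4.2.

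*Windows.* Divide the time after $T_0$ into consecutive windows, the one starting at $t$ having length $\tau=\lfloor t^{1/8}\rfloor$. Put $G=S/p$. We show by induction that $G\le2K$ at the start of each window and $G\le3K$ inside it.

Assume $G(t)\le2K$. For $s\le\tau$, part 3 of Lemma 4.2 and the definition of $p$ give

$$S(t+s)\le S(t)+\sum_{j<s}B_{t+j}+CNp(t)\frac\tau t,\qquad\frac{p(t)}{p(t+s)}\le1+\frac{C\tau}{t\ln t}. \tag{12}$$

As the balances are nonpositive, $G(t+s)\le G(t)+K\le3K$. This completes the induction step if $G(t)\le K$. In all cases, part 2 of Lemma 4.2 now shows that throughout the window every expert satisfies

$$y^2\le C\ell\le C\ln\ln t. \tag{13}$$

*The loss in a window.* Let $w_i$ and $h_i$ be the values of $w$ and $h$ for expert $i$ at time $t$, and let $H=\sum_ih_i$. We claim that

$$\sum_{s<\tau}B_{t+s}\le-\tau H/8. \tag{14}$$

In one step, an expert's value of $h$ changes by $\pm\int\lambda^3e_\lambda\,d\nu_\theta$. Split this integral at $|\lambda|=t^{-1/3}$. By (10), (13) and the bound $h\ge cp(t)/t$, its absolute value is at most

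$$t^{-1/3}h+(\ln t)^Ce^{-t^{1/3}/8}\le2t^{-1/3}h.$$

So the value of $h$ for expert $i$ stays within $4\tau t^{-1/3}h_i$ of $h_i$ during the window. Define $\xi_s\in\mathbb R^N$ by $\xi_{s,i}=w_i/h_i+x_i(t+s)-x_i(t)$. By (3),

$$|w(t+s,x_i(t+s))-h_i\xi_{s,i}|\le4\tau^2t^{-1/3}h_i\le h_i/8.$$

Put $h_0=h(t,0)\le h_i$, and use the inner product $\langle\xi,\xi'\rangle=\sum_ih_i\xi_i\xi_i'/h_0$. Every move $v_s=\xi_{s+1}-\xi_s$ has squared norm $\rho^2=H/h_0$, and

$$|B_{t+s}-h_0\langle\xi_s,v_s\rangle|\le H/8. \tag{15}$$

Since $B_{t+s}\le0$, Lemma 4.1 applies.

Lemma 4.2, (13) and $N\le\ln t$ give $4\rho\le(\ln t)^C$. For $t\ge T_0$ we have $\ln t/\ln\ln t\ge AN/(2+\ln A)$. Hence $(4\rho)^{2N}\le\tau/2$ when $A$ is large, and so

$$2\sum_{s<\tau}\langle\xi_s,v_s\rangle=\|\xi_\tau\|^2-\|\xi_0\|^2-\tau\rho^2\le-\tau\rho^2/2.$$

Together with (15), this proves (14).

*Closing the induction.* Suppose that $G(t)>K$. Then $Np(t)\le S(t)/\ell^2$. Part 1 of Lemma 4.2 and (13) give $H\ge cS(t)/(t\ell)$. Substituting these bounds and (14) into (12),

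$$\frac{G(t+\tau)}{G(t)}\le\Big(1-\frac\tau t\Big(\frac c\ell-\frac C{\ell^2}\Big)\Big)\Big(1+\frac\tau t\,Ce^{-\ell}\Big)\le1,$$

provided that $A$, and hence $\ell$, is large enough. We fix such an $A$. This proves (11).

By (11) and part 2 of Lemma 4.2, every expert at every time has $y^2/2\le\Lambda$, where $\Lambda=\ln K+O(\ln\ln K)$. This $\Lambda$ has the stated size in both cases. If an expert has at most $k$ down moves at time $t=2k+X$ with $X>0$, then its lead is at least $X$. Thus $X^2\le2\Lambda(2k+X)$, which gives $X\le2\sqrt{k\Lambda}+2\Lambda$. □

### 4.3. *Comparison*

To compare Theorem 4.1 with (1), we bring it into the form (2). We use the tuning inequality for Weighted Majority from [3], which underlies the passage from (12) to (17) in [4]. It states that for all $k\ge1$ and $N'>1$ there is $\lambda\in(0,1)$ with

$$\frac{\ln N'-k\ln(1-\lambda^2)}{\ln(1+\lambda)}\le2\sqrt{k\ln N'}+\log N'. \tag{16}$$

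COROLLARY 4.1. *The prior $\nu_1$ satisfies (2) with $c=2\sqrt2$ and an absolute constant $C$.*

PROOF. By monotonicity in $N$ we may assume $N\ge3$. Theorem 4.1 gives $X\le2\sqrt{2k\ln N}+O(\sqrt k+\ln N)$, which suffices if $k\ge\ln^2N$.

Otherwise $t=2k+X=O(\ln^2N)$, and we may assume $X\ge1$. The concave function $\ln e_\lambda(t,X)$ has its maximum, which is at most $t$, at $\hat\lambda=X/t$. It is within 1 of that maximum on $[(1-1/t)\hat\lambda,\hat\lambda]$, an interval of prior mass at least $p(2t)/(2t)$. By Fact 2.2, every $\lambda$ then satisfies

$$(1-\lambda^2)^k(1+\lambda)^X\le N',\qquad\text{where }N'=2etN/p(2t).$$

Now (16) gives $X\le2\sqrt{k\ln N}+\log N+O(\sqrt k+\ln\ln N)$. Since $k\ge1$, the term $O(\ln\ln N)$ is at most $(2\sqrt2-2)\sqrt{k\ln N}+O(\sqrt k)$. □

Thus one prior improves both the exponent $\frac23$ and the coefficient 3 of $\sqrt{k\ln N}$ in (1). By Theorem 3.2, no fixed prior improves that coefficient further.

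Case (b) of Theorem 4.1 gives an excess of at most $2\sqrt{k\ln N}+O(\sqrt k+\ln N)$. This has the coefficient of tuned Weighted Majority and uses no knowledge of $k$. It also shows that the prior in Theorem 3.2 cannot be allowed to depend on $N$.

Finally, the condition $N\ge C\ln k$ in Theorem 3.1 cannot be weakened to $N\ge(\ln k)^{1-\varepsilon}$ for any $\varepsilon\in(0,1)$. Otherwise the proof of Theorem 3.2 would go through with $J$ of order $N^{1/(1-\varepsilon)}$, and its conclusion would contradict Corollary 4.1.

## 5. Conclusions

We have settled the question of Cesa-Bianchi, Helmbold, and Panizza on the choice of prior for CBAY. For bounds that hold uniformly in $N$, the exponent $\frac12$ is out of reach of beta priors, but it is attained by a prior with more mass near noise rate $\frac12$. Among priors independent of $N$ and $k$, the best coefficient of $\sqrt{k\ln N}$ is exactly $2\sqrt2$.

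Our lower bounds concern mixtures of i.i.d. noise. They do not cover the more general noise models of [4], or arbitrary master algorithms. We also do not know how the excess of a beta prior grows when $N$ is fixed and $k\to\infty$. In that range our adversary has too few tuners. The proof of Theorem 4.1 does not carry over either, because it needs the values $h_i$ to stay within a polylogarithmic factor of each other.
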